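# Exact solvability of robust nonstationary Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonstationary Markov decision process (MDP) can be examined only through finite forecasts. When optimal actions may be tied, no single procedure extracts an optimal decision from such forecasts on every instance, and existing general algorithms reach optimality only in the limit. We show that this obstruction is finite. For discounted robust nonstationary MDPs with $S$ states and semialgebraic uncertainty sets, we give $S$ algorithms such that, on every instance, one of them finds exactly the optimal actions in all but finitely many periods. One further integer removes the exceptions, and the number $S$ is best possible. In particular, every such MDP with computable data has a computable optimal policy. For countable-state MDPs on a given transition graph, exact solvability holds if and only if the graph has only finitely many disjoint infinite paths. It fails for general convex uncertainty sets, already with three states. We also obtain a monotone policy iteration algorithm that converges to an optimal policy and changes each decision at most $S$ times.

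## 1 Introduction

A discounted stationary Markov decision process (MDP) with finitely many states and actions can be solved exactly: policy iteration stops at an optimal policy [18]. The same is true of robust MDPs, in which an adversary selects the transition probabilities from uncertainty sets [10, 15].

A nonstationary MDP has new data in every period, so an algorithm only ever sees a finite part of it. Ghate and Smith [6] gave a finitely implementable simplex method for this model, and Sinha and Ghate [21] gave a policy iteration algorithm for its robust counterpart. Countable-state versions appear in [12, 20]. These methods converge in value, and their policies approach the optimal set. They do not say when a decision has become final. Sinha and Ghate point out that optimality cannot in general be verified finitely, and they suggest that nothing beyond subsequential convergence of policies should be expected.

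Exact decisions are the subject of the literature on forecast horizons. If the optimal first decision is unique, a long enough forecast identifies it, and stopping rules recognize such a forecast [1, 2, 9]. Ties can be broken under additional structural assumptions [19]. In general, however, a tie can be upset in either direction by arbitrarily remote data. Cheevaprawatdomrong et al. [4] and Lortz et al. [13] study when an optimal first decision can nevertheless be detected, and they solve those well-posed instances.

We ask how far the remaining instances are from being solvable. A single ill-posed decision can be settled by a finite hint. A policy, however, may involve infinitely many ill-posed decisions, each depending on a different infinite tail of the data. To our knowledge, it was not known whether finitely much side information can settle them all, or even whether a nonstationary MDP generated by a computer program has an optimal policy generated by a computer program.

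We answer both questions affirmatively, without any assumption of uniqueness, ergodicity or monotonicity.

- Two integers turn one fixed algorithm into an exact solver for the entire infinite horizon. If finitely many errors are tolerated, one integer in $\{1,\ldots,S\}$ suffices, where $S$ is the number of states (Theorem 3.6). Fewer than $S$ values do not suffice (Theorem 4.1).
- With no side information, all optimal actions of the first $N$ periods are found after at most $S-1$ revisions of the whole plan. This bound does not depend on $N$, the discount factor or the number of actions (Theorem 3.5). It yields a policy iteration algorithm whose policies converge outright (Theorem 3.7).
- For countable-state MDPs, the role of $S$ is played by one plus the largest number of disjoint infinite paths in the transition graph. Exact solvability holds precisely when this number is finite (Theorem 4.2).
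- The positive results cover nominal MDPs and the standard uncertainty sets. They fail for arbitrary compact convex uncertainty sets (Theorem 4.3).

The integers depend on the instance and cannot be computed from it, so there is no conflict with [4, 13].

The key idea is that the infinite future acts on the first $N$ periods only through a vector in $\mathbb R^S$. We extend the forecast until one such vector explains all unresolved comparisons as exact ties, and then announce those ties. If a longer forecast refutes the announcement, the next explanation has more degrees of freedom. This can happen at most $S-1$ times.

Several ingredients come from computability theory. The use of a rank as discrete advice is developed by Ziegler [24], and the sets in Lemma 3.4 are Hertling's levels of discontinuity [8]. Our passage from finite to infinite horizons adapts the classical argument that enumerable trees of bounded width have computable branches; see [11, 14]. The match between $S$ algorithms and success probability $1/S$ parallels Pitt's theorem on inductive inference [17].

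## 2 Problem setup and algorithms

We treat nonstationary and countable-state MDPs together. The state space is $X=\{x_1,x_2,\ldots\}$, the action space is $\mathcal A=\{1,\ldots,A\}$, and the discount factor is $0<\lambda<1$. Each state $x$ has a finite set $\Gamma(x)$ of successors and costs $0\le c(x,a,y)\le c$. For each action $a$, it has a nonempty compact uncertainty set $\mathcal P_x^a$ of probability mass functions (pmfs) on $\Gamma(x)$. The MDP is *nominal* if these sets are singletons. For a function $u$ and a policy $\pi:X\to\mathcal A$, put

$$q_u(x,a,p)=\sum_{y\in\Gamma(x)}p(y)\,[c(x,a,y)+\lambda u(y)],\qquad Q_u(x,a)=\max_{p\in\mathcal P_x^a}q_u(x,a,p),$$

$$(Tu)(x)=\min_{a\in\mathcal A}Q_u(x,a),\qquad (T_\pi u)(x)=Q_u(x,\pi(x)).$$

Both operators are monotone $\lambda$-contractions on bounded functions. Under the usual rectangularity assumption, their fixed points are the optimal worst-case cost $v^*$ and the worst-case cost $v^\pi$ [10]. A policy is optimal if and only if, at every $x$, it selects from

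$$\mathcal A^*(x)=\{a:Q_{v^*}(x,a)=v^*(x)\}.$$

The nonstationary model of [21] is the case $X=\mathbb N\times\{1,\ldots,S\}$ with $\Gamma(n,s)=\{n+1\}\times\{1,\ldots,S\}$.

The numbers $\lambda,c,A$ are known. All other data come from a *forecast oracle*, which answers a query $x$ with the successors, costs and uncertainty sets at $x$. A *rule* receives a state, makes queries adaptively, and may stop after finitely many of them and name an action. An *algorithm* is a rule carried out by a Turing machine. A rule *solves* an MDP if it stops at every state with an optimal action. It *almost solves* the MDP if it stops at every state and errs at only finitely many. In the nonstationary case, the resulting policy is then exactly optimal from some period onward. A *randomized* rule depends measurably on a random seed, which is shared by all inputs.

We call an MDP *semialgebraic* if $\lambda$, $c$ and the costs are rational, and each uncertainty set is given by a finite Boolean combination of polynomial inequalities with rational coefficients. No bound on the degrees or the number of inequalities is imposed. An important special case is the *polyhedral* one, where $\mathcal P_x^a$ is the convex hull of a given finite list $\mathcal V_x^a$ of rational pmfs. Relative-entropy sets are discussed at the end of Section 3.

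The *transition graph* has an arc from $x$ to each $y\in\Gamma(x)$. A *ray* is an infinite directed path without repeated states. The *width* of a graph is the supremum of the sizes of families of pairwise vertex-disjoint rays. A single queue with bounded jumps and finitely many phases has finite width. The grid of two unbounded queues has infinite width.

For $U\subset X$, let $\partial U$ be the set of successors of states in $U$ that lie outside $U$. Our algorithms use *windows*: finite sets $U_1\subseteq U_2\subseteq\cdots$ with union $X$. They also use a set $D$ of $K$ possible *ranks*. There are two settings.

- **Nonstationary.** The window $U_N$ consists of the first $N$ periods, $D=\{1,\ldots,S\}$, and $K=S$.
- **Width at most a known $w<\infty$.** The window $U_N$ is the first finite set, in a fixed enumeration, that contains $U_{N-1}\cup\{x_N\}$ and satisfies $|\partial U_N|\le w$, where $U_0=\emptyset$. It exists by Lemma 3.1. Here $D=\{0,\ldots,w\}$ and $K=w+1$.

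Define

$$v^m=T^m0,\qquad \epsilon_m=\frac{\lambda^m c}{1-\lambda}.$$

The value $v^m(x)$ depends only on data within $m$ steps of $x$. For a fixed window $U=U_N$, write $W=U\cup\partial U$ and

$$B^m=\{u\in\mathbb R^W: v^m(x)\le u(x)\le v^m(x)+\epsilon_m\ \text{ for all }x\in W\}.$$

Our basic test either stays silent or issues a *report*. A report consists of a rank and a *table*, which assigns a nonempty set of actions to each $x\in U$. In the polyhedral case, the test requires one linear feasibility problem and one rank computation.

---

**Algorithm 1** The tie test for polyhedral MDPs, with input $(N,m)$.

1. Call a triple $(x,a,p)$ with $x\in U$, $a\in\mathcal A$ and $p\in\mathcal V_x^a$ a *move*. Declare it *high* if $q_{v^m}(x,a,p)>v^m(x)+\epsilon_m$, *low* if $q_{v^m}(x,a,p)+\lambda\epsilon_m<v^m(x)$, and *open* otherwise.
2. Form the affine set
$$L^m=\{u\in\mathbb R^W: u(x)=q_u(x,a,p)\text{ for every open move }(x,a,p)\}.$$
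3. If $L^m\cap B^m=\emptyset$, stay silent. Otherwise report the rank $\dim L^m$ and the table that lists, at each state, the actions with no high move.

---

For general semialgebraic MDPs, the tie test takes the following form instead. For $z\in\mathbb R^{\partial U}$, contraction gives a unique $u^z\in\mathbb R^W$ with $u^z=z$ on $\partial U$ and $u^z=Tu^z$ on $U$. Let $\sigma(z)$ be the table of minimizers of $Q_{u^z}(x,\cdot)$. Define

$$Z_0=\mathbb R^{\partial U},\qquad Z_{j+1}=\{z\in Z_j:\ \sigma|_{Z_j}\text{ is not locally constant at }z\}.\tag{1}$$

Let $B^m_\partial$ be the projection of $B^m$ onto $\mathbb R^{\partial U}$, and find the largest $j$ for which $Z_j$ meets $B^m_\partial$. If $\sigma$ is constant on $Z_j\cap B^m_\partial$, report this table with rank $|\partial U|-j$. Otherwise stay silent.

The exact solver waits for a report of a prescribed rank, from any window that contains the state of interest.

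---

**Algorithm 2** The exact solver, with parameters $d\in D$ and $N_0\in\mathbb N$, and input $x$.

1. Run the tie test on all pairs $(N,m)$ with $N\ge N_0$ and $x\in U_N$, in order of increasing $N+m$.
2. Stop at the first report of rank $d$. Return its set of actions at $x$, or the smallest member of that set if a single action is wanted.

---

Our version of policy iteration needs no such parameters. Its improvement check, based on a truncated policy evaluation, follows [6, 21].

---

**Algorithm 3** Simple policy iteration guided by the tie test.

1. Set $\pi(x)=1$ for all $x$.
2. For $m=1,2,\ldots$, and for $x=x_1,\ldots,x_m$ in turn:

   (a) Run the tie test on $(N,m)$, where $U_N$ is the first window containing $x$. If it is silent, or lists $\pi(x)$ at $x$, go to the next state.

   (b) Otherwise let $a$ be the smallest action listed at $x$, and let $u=T_\pi^m0$. If $Q_u(x,a)+\lambda\epsilon_m<u(x)$, replace $\pi(x)$ by $a$.

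---

Apart from the linear algebra in Algorithm 1, every condition tested above is a first-order statement about the real field with finitely many rational coefficients. Such statements are decidable [22], so each step is finitely implementable.

## 3 Solvability results

The main result of this section is Theorem 3.6. It rests on four lemmas.

The first lemma supplies the windows, and also the rays needed in Section 4. Its second part is a directed form of a theorem of Halin [7].

**Lemma 3.1.** *Consider a directed graph on $X$ with finite out-degrees.*

1. *If its width is at most $w<\infty$, then every finite set lies in a finite set $U$ with $|\partial U|\le w$.*
2. *If its width is infinite, then it contains infinitely many disjoint rays.*

*Proof.* Call a set *linked* if its elements are the starting points of disjoint rays. Fix a finite set $F$, and let $F_k$ be the finite set of states at distance exactly $k$ from $F$. Call $I\subseteq F$ *$k$-linked* if there are disjoint paths, one from each element of $I$, to $F_k$. We cut such paths at their first visit to $F_k$, so only finitely many path systems occur for each $k$.

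Every ray from $F$, and every path from $F$ to $F_{k+1}$, visits $F_k$. The families of $k$-linked sets therefore decrease with $k$. By König's lemma, their intersection is the family of linked subsets of $F$. Since $F$ is finite, we may fix $k$ for which "$k$-linked" and "linked" agree on subsets of $F$.

For the first claim, let $E$ be the given set and take $F=E\cup\partial E$. Menger's theorem gives a set $Z$ of at most $w$ states that meets every path from $F$ to $F_k$. Let $R$ be the set of states reachable from $F$ by paths avoiding $Z$. It lies within distance $k$ of $F$, so it is finite. Also $F\subseteq R\cup Z$ and $\partial R\subseteq Z$. Thus $U=E\cup R$ satisfies $\partial U\subseteq Z$.

For the second claim, recall that in a finite digraph the subsets of $F$ that can be joined to a fixed set by disjoint paths form a matroid [16]. Given a finite linked set $I$, choose a larger finite linked set $J$ and take $F=I\cup J$. Matroid augmentation enlarges $I$. We thus obtain a strictly increasing sequence of finite linked sets. The rays from a given state form a compact set in the product topology, and disjointness of two rays is a closed condition. By compactness, the union of the sequence is linked. ∎

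The next lemma records that the boxes $B^m$ shrink to the optimal costs.

**Lemma 3.2.** *For all $m$, $\ v^m\le v^{m+1}\le v^*\le v^{m+1}+\epsilon_{m+1}\le v^m+\epsilon_m$.*

*Proof.* Let $h$ be the constant function $c/(1-\lambda)$. Then $0\le T0\le v^*\le Th\le h$. Apply $T^m$, and note that $T^mh=v^m+\epsilon_m$. ∎

The following lemma is the heart of the argument: a table can change only if its rank rises.

**Lemma 3.3.** *Fix a window of a polyhedral MDP. As $m$ increases, the reports of Algorithm 1 have these properties.*

1. *For all large $m$, a report is issued and its table is $\mathcal A^*$ restricted to the window.*
2. *The ranks belong to $D$ and are nondecreasing.*
3. *Reports of equal rank have equal tables.*

*Proof.* Define the *gap* of a move by $g=q_{v^*}(x,a,p)-v^*(x)$. As $u$ ranges over $B^m$, the quantities $q_u(x,a,p)$ and $u(x)$ range over the intervals

$$I^m=[q_{v^m}(x,a,p),\ q_{v^m}(x,a,p)+\lambda\epsilon_m],\qquad J^m=[v^m(x),\ v^m(x)+\epsilon_m].$$

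The move is open exactly when these intervals meet. By Lemma 3.2, they decrease with $m$ and contain $q_{v^*}(x,a,p)$ and $v^*(x)$, respectively. Hence high moves have positive gaps, low moves have negative gaps, and the set of open moves decreases with $m$.

Once $2\epsilon_m$ is below every nonzero $|g|$ in the window, the open moves are exactly those with $g=0$. Then $v^*|_W\in L^m\cap B^m$, so a report is issued. An action is listed if and only if all its moves have $g\le0$, that is, $Q_{v^*}(x,a)\le v^*(x)$. This proves the first claim.

As the open moves decrease, the sets $L^m$ increase, and so do the ranks. Every $x\in U$ has a move with zero gap, given by an optimal action and a maximizing pmf. This move is always open. If $u,u'\in L^m$ agree on $\partial U$, the equations of these moves give $\|u-u'\|_\infty\le\lambda\|u-u'\|_\infty$, so $u=u'$. Therefore $\dim L^m\le|\partial U|$. In the nonstationary setting, $L^m$ is invariant under adding multiples of the function $(n,s)\mapsto\lambda^{-n}$, so every rank is also at least one. This proves the second claim.

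Finally, suppose that reports at $m<m'$ have equal rank. Then $L^m=L^{m'}$. Choose $u\in L^{m'}\cap B^{m'}$. For a move that is open at $m$, we have $u(x)=q_u(x,a,p)$, and this number lies in $I^{m'}\cap J^{m'}$. The move is therefore still open at $m'$. So the open moves coincide, and every other move is high or low according to the sign of its gap. The tables are equal. ∎

For curved uncertainty sets, the sets $Z_j$ take the place of the affine sets $L^m$.

**Lemma 3.4.** *For every semialgebraic MDP, the tie test based on (1) is well defined and has the three properties in Lemma 3.3.*

*Proof.* We use two standard facts. Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and every nonempty semialgebraic set $Y$ satisfies

$$\dim(\overline Y\setminus Y)<\dim Y\tag{2}$$

[3, Proposition 2.8.13]. By the first fact, the level sets of $\sigma$ and the sets $Z_j$ are semialgebraic. Local constancy is a relatively open condition, so each $Z_j$ is closed, by induction.

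Every point of $Z_{j+1}$ lies in $\overline Y\setminus Y$ for one of the finitely many level sets $Y$ of $\sigma|_{Z_j}$. By (2), a nonempty $Z_j$ has dimension at most $|\partial U|-j$. Hence the largest index used by the test exists, and the rank lies between $0$ and $|\partial U|$. In the nonstationary setting, adding a constant to $z$ leaves $\sigma(z)$ unchanged. A nonempty $Z_j$ then contains a line, so the rank is at least one.

The boxes $B^m_\partial$ decrease, so the selected index $j$ cannot increase. If two reports use the same $j$, the later nonempty set $Z_j\cap B^m_\partial$ is contained in the earlier one, and the tables agree. This gives the second and third properties.

Let $z^*=v^*|_{\partial U}$. Then $u^{z^*}=v^*|_W$, so $\sigma(z^*)$ is the table of optimal actions. Choose $j$ with $z^*\in Z_j\setminus Z_{j+1}$. Some neighborhood of $z^*$ misses the closed set $Z_{j+1}$ and has $\sigma$ constant on its intersection with $Z_j$. For large $m$, this neighborhood contains $B^m_\partial$, which contains $z^*$. The first property follows. ∎

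The three theorems below concern a semialgebraic MDP in either setting of Section 2. Recall that $K=S$ in the nonstationary setting and $K=w+1$ otherwise.

**Theorem 3.5 (Bounded Revision).** *For every window, the table reported by the tie test changes at most $K-1$ times as $m$ increases. The last table lists exactly the optimal actions throughout the window.*

*Proof.* By Lemmas 3.3 and 3.4, each change raises the rank, there are $K$ ranks, and the reports are eventually correct. ∎

The rank at which the reports settle may vary with the window, and there are infinitely many windows. Nevertheless, only the largest recurring value matters.

**Theorem 3.6 (Exact Solvability).** *There exist $d^*\in D$ and $N^*\in\mathbb N$ with the following properties.*

1. *Algorithm 2 with parameters $(d^*,N^*)$ stops at every state $x$ and returns $\mathcal A^*(x)$.*
2. *Algorithm 2 with parameters $(d^*,1)$ stops at every state and returns $\mathcal A^*(x)$ for all but finitely many $x$.*

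*Consequently, one of $K$ fixed algorithms almost solves the MDP, and one fixed randomized algorithm almost solves it with probability at least $1/K$. If the data are computable, then the set $\{(x,a):a\in\mathcal A^*(x)\}$ is decidable and some optimal policy is computable.*

*Proof.* Let $d_N$ be the eventual rank for window $U_N$. By Lemmas 3.3 and 3.4, every report for this window has rank at most $d_N$, and every report of rank $d_N$ is correct. Put

$$d^*=\limsup_{N\to\infty}d_N.$$

Since $D$ is finite, $d_N=d^*$ for infinitely many $N$, and there is an $N^*$ such that $d_N\le d^*$ for all $N\ge N^*$.

Fix $x$ and $N_0$. Some $N\ge N_0$ satisfies both $x\in U_N$ and $d_N=d^*$. This window eventually gives a report of rank $d^*$, so Algorithm 2 with parameters $(d^*,N_0)$ stops.

Suppose it stops on a window with index $N\ge N^*$. Then $d^*\le d_N\le d^*$, so the report has rank $d_N$ and is correct. The condition $N\ge N^*$ always holds if $N_0=N^*$. If $N_0=1$, it holds whenever $x$ lies outside the finite set $U_{N^*}$. This proves both claims.

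The randomized algorithm draws $d$ uniformly from $D$ and uses $N_0=1$. If the data are computable, replace the oracle by a program and include the two integers $d^*,N^*$ in the code. ∎

A nominal nonstationary MDP with a unique optimal policy has exactly one move of zero gap at each state. It therefore has $d_N=S$ for all $N$. The classical uniqueness assumption thus falls under the single parameter choice $(S,1)$.

We now return to policy iteration.

**Theorem 3.7 (Policy Convergence).** *Algorithm 3 changes the action at each state at most $K$ times. Each change lowers the true cost-to-go at that state and raises it nowhere. The policies converge pointwise to an optimal policy, and their costs converge pointwise to $v^*$.*

*Proof.* The argument of Lemma 3.2 gives $u\le v^\pi\le u+\epsilon_m$ in Step 2(b). If $\pi$ is changed to $\pi'$ at $x$, then

$$Q_{v^\pi}(x,a)\le Q_u(x,a)+\lambda\epsilon_m<u(x)\le v^\pi(x).$$

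Thus $T_{\pi'}v^\pi\le v^\pi$, with strict inequality at $x$. Iterating $T_{\pi'}$ gives $v^{\pi'}\le T_{\pi'}v^\pi$, which proves the claim about improvement.

After a change at $x$, every report of the same rank lists the new action. Successive changes at $x$ therefore use strictly increasing ranks, and there are at most $K$ of them. Hence the policies converge pointwise to some $\bar\pi$. Two policies that agree within $j$ steps of a state have costs there that differ by at most $\epsilon_j$. So the costs converge pointwise to $v^{\bar\pi}$, as do the truncated evaluations.

Define an optimal policy $\pi^*$ by $\pi^*(x)=\bar\pi(x)$ if $\bar\pi(x)\in\mathcal A^*(x)$, and $\pi^*(x)=\min\mathcal A^*(x)$ otherwise. At a state of the second kind, Step 2(b) tries and rejects $\pi^*(x)$ for all large $m$. Passing to the limit gives

$$Q_{v^{\bar\pi}}(x,\pi^*(x))\ge v^{\bar\pi}(x).$$

At states of the first kind, this holds with equality. Thus $T_{\pi^*}v^{\bar\pi}\ge v^{\bar\pi}$. Iterating yields $v^*=v^{\pi^*}\ge v^{\bar\pi}$, so $\bar\pi$ is optimal. ∎

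The two facts used in Lemma 3.4 hold for the definable sets of any o-minimal expansion of the real field [5, Chapter 4]. One such structure is the real exponential field [23], in which the relative-entropy and likelihood sets of [10, 15] are definable. Theorems 3.5–3.7 therefore hold for these sets, and for arbitrary real costs, with rules in place of algorithms. We make no claim of Turing computability in that case.

## 4 Impossibility results

We now show that $K$ cannot be lowered, and that neither finite width nor regularity of the uncertainty sets can be dropped. Throughout, $\lambda$ is any fixed rational in $(0,1)$.

Let $G$ be a directed graph on $X$ with finite out-degrees. An MDP is *on $G$* if every transition follows an arc of $G$ or stays in place. Staying in place does not affect the width.

**Theorem 4.1 (Lower Bound).** *Consider either the $S$-state nonstationary MDPs, with $K=S$, or the MDPs on a graph $G$ of width $w\le\infty$, with $K=w+1$. For every randomized rule, this class contains an MDP that the rule almost solves with probability at most $1/K$, where $1/\infty=0$. The MDP is nominal and deterministic, with two actions and costs in $\{0,1,2\}$.*

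*Proof.* Choose $K-1$ disjoint rays, called *lanes*, using Lemma 3.1 if $K=\infty$. In the nonstationary case, lane $i$ consists of the states $(n,i+1)$, $n\in\mathbb N$. To *advance* means to move to the next state of the lane. To *rest* means to stay in place on $G$, or to move to state 1 of the next period in the nonstationary case.

Off the lanes, both actions rest at cost 1. The value there is $\kappa=1/(1-\lambda)$. Each state on a lane will have one of three types.

- At a *link*, both actions advance at cost 1.
- At a *fork*, action 1 rests and action 2 advances, both at cost 1.
- At an *end*, both actions rest, at a common cost of 0 or 2.

Suppose a fork is followed by finitely many links and then an end. Advancing has total cost below $\kappa$ if the end costs 0, and above $\kappa$ if it costs 2. The unique optimal action at the fork is 2 in the first case and 1 in the second.

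Give lane $i$ a threshold $\theta_i$. For finite $K$, take $\theta_i=i/K$. For $K=\infty$, let the thresholds enumerate the rationals in $(0,1)$. We define the MDP in stages, using independent fair coins. Initially the first state of each lane is a fork, and the other lane states are undefined.

At stage $t$, if $x_t$ is undefined, make it a link, together with all its undefined predecessors on its lane. Then consider each lane $i\le t$ in turn. Let $y$ be its latest fork, and suppose this is its $k$th fork. Let $\Omega$ be the set of seeds for which the rule stops on each of the inputs $y,x_1,\ldots,x_k$ after at most $t$ queries, all to defined states. If $\Pr(\Omega)>\theta_i$, the lane *fires*: we put $\Omega_{i,k}=\Omega$, make its first undefined state an end whose cost is chosen by a new coin, and make the following state a fork.

Every state is eventually defined. The answers considered during the construction use only defined data, so they are also the answers on the final MDP.

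Fix a seed and a lane $i$. Whenever the lane fires with this seed in $\Omega_{i,k}$, the answer at the fork is determined before the coin is tossed. It is therefore wrong with conditional probability $1/2$. By the conditional Borel–Cantelli lemma, the following holds for almost all coin sequences:

$$\text{if the seed lies in infinitely many }\Omega_{i,k},\text{ then the rule errs at infinitely many states.}\tag{3}$$

By Fubini's theorem, we can fix the coins so that (3) holds for every lane and almost every seed. This fixes the MDP.

Let $H$ be the set of seeds for which the rule stops at every state, and let $\tau=\Pr(H)$. Any lane with $\theta_i<\tau$ fires infinitely often. Otherwise its $y$ and $k$ would eventually be constant, the sets $\Omega$ would increase to a superset of $H$, and the lane would fire again.

For such a lane, the set $\limsup_k\Omega_{i,k}$ has probability at least $\theta_i$. It is contained in $H$, since seeds in $\Omega_{i,k}$ stop on $x_1,\ldots,x_k$. By (3), almost all its seeds make infinitely many errors. The probability of almost solving the MDP is therefore at most

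$$\tau-\sup\big(\{0\}\cup\{\theta_i:\theta_i<\tau\}\big)\le\frac1K.\qquad∎$$

The same lanes show that Theorem 3.5 is sharp. Start each lane with a fork followed only by links, and take a window containing these forks. Whenever a procedure announces a correct table for the current instance, place an end on one more lane, beyond the data it has read. This makes the table wrong, and it can be done $K-1$ times.

Combining the upper and lower bounds gives a complete classification.

**Theorem 4.2 (Characterization).** *Let $G$ be a directed graph on $X$ with finite out-degrees. The following are equivalent.*

1. *Every semialgebraic robust MDP on $G$ is solved by some algorithm.*
2. *Every nominal deterministic MDP on $G$ with two actions and costs in $\{0,1,2\}$ is almost solved by some algorithm.*
3. *The graph $G$ does not contain infinitely many disjoint rays.*

*If these hold and $G$ has width $w$, then the shortest list of algorithms that together almost solve all semialgebraic MDPs on $G$ has length $w+1$. The best success probability that a randomized algorithm can guarantee is $1/(w+1)$. For $S$-state nonstationary MDPs, these numbers are $S$ and $1/S$.*

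*Proof.* By Lemma 3.1, the third statement says that the width is finite. It implies the first by Theorem 3.6, and the first implies the second. If the width is infinite, apply Theorem 4.1 to a randomized rule that selects each of the countably many algorithms with positive probability. No algorithm almost solves the resulting MDP, so the second statement fails.

Theorem 3.6 attains the stated numbers, and Theorem 4.1 shows that the probability cannot be improved. A uniform choice from a list shorter than $K$ would guarantee a probability above $1/K$, so no such list suffices. ∎

When infinitely many lanes can be computed, the counterexample can be made computable as well. Let lane $i$ fire at stage $t$ if the $i$th Turing machine, run without an oracle, answers at its latest fork within $t$ steps. Choose the end so that this answer is wrong. The data are then computable, but no optimal policy is. This applies to the two-queue grid. It also applies to nonstationary MDPs whose number of states is any computable, nondecreasing, unbounded function of the period, however slowly it grows.

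The model in [21] allows arbitrary compact uncertainty sets. With two states, these can be replaced by their convex hulls, which are intervals, so Section 3 provides countably many rules that together solve every instance. Our last theorem shows that this fails with three states.

**Theorem 4.3 (General Convex Uncertainty).** *There are two compact convex sets $\mathcal P^1,\mathcal P^2$ of pmfs on three states with the following property. For every countable family of rules, some three-state, two-action robust nonstationary MDP is almost solved by none of them, although its only nonsingleton uncertainty sets are $\mathcal P^1$ and $\mathcal P^2$. There is also such an MDP with computable rational costs and no computable optimal policy.*

*Proof.* For $\beta\in\{0,1\}^{\mathbb N}$, put

$$\xi_n(\beta)=\sum_{k\ge n}\lambda^{k-n}4^{-k}(1+\beta_k)\in\left[4^{-n},\ \tfrac83\,4^{-n}\right].$$

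These intervals are pairwise disjoint. Consecutive weights in the sum have ratio $\lambda/4<1/2$. Hence the number $\xi_n(\beta)$ determines both $n$ and $(\beta_k)_{k\ge n}$.

Fix pairwise disjoint, infinite, uniformly decidable sets $I_{e,a}\subseteq\{2e,2e+1,\ldots\}$ for $e\in\mathbb N$ and $a\in\{1,2\}$. Define

$$C_a=\{0\}\cup\bigcup_{e\in\mathbb N}\{\xi_{2e}(\beta):\beta\text{ vanishes on }I_{e,a}\}\subset[0,1].$$

The pieces of this union are compact and tend to $0$, so $C_a$ is compact. Let $\mathcal P^a$ be the convex hull of the pmfs

$$p(t)=\left(1-\frac t2-\frac{t^2}4,\ \frac t2,\ \frac{t^2}4\right),\qquad t\in C_a.$$

Each sequence $\beta$ defines an MDP. State 1 leads to state 1 at cost 1. In period $k$, state 2 leads to state 2 at cost $1+4^{-k}(1+\beta_k)$. In even periods, state 3 leads to state 1 at cost 0. In odd periods, action $a$ in state 3 costs 1 and has uncertainty set $\mathcal P^a$.

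Write $\xi=\xi_{2e}(\beta)$ and $\kappa=1/(1-\lambda)$. The optimal costs in period $2e$ are $(\kappa,\kappa+\xi,\kappa-1)$. Their mean under $p(t)$ is $\kappa+[\xi^2-(\xi-t)^2]/4$. Thus, at the state $y_e=(2e-1,3)$,

$$Q_{v^*}(y_e,a)=\kappa+\frac\lambda4\left[\xi^2-\operatorname{dist}(\xi,C_a)^2\right].\tag{4}$$

List the given rules as $R_1,R_2,\ldots$, with each repeated infinitely often. Define $\beta$ recursively. If $k\in I_{e,a}$, set $\beta_k=1$ exactly when $R_e$, on input $y_e$, answers $3-a$ after at most $k$ queries, all concerning periods before $k$. Set all other bits to zero.

Suppose $R_e$ stops at $y_e$ in the resulting MDP, with answer $b$. Then $\beta$ vanishes on $I_{e,b}$, and it equals one at all large members of $I_{e,3-b}$. Therefore $\xi\in C_b$ and $\xi\notin C_{3-b}$. By (4), action $b$ is strictly worse than action $3-b$. Each rule thus either fails to stop somewhere or errs infinitely often.

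For the last claim, list all Turing machines and count computation steps instead of queries. Then $\beta$ is computable, and every computable policy errs. ∎

We have not bounded the forecast length needed for an exact decision uniformly over instances. In the polyhedral case, the proof of Lemma 3.3 shows that the final report for a window appears once $2\epsilon_m$ falls below the smallest nonzero absolute gap in that window. Exact ties do not enter this bound.

Our upper bounds also use discounting, both to enclose $v^*$ and to determine the costs inside a window from those on its boundary. It remains to be seen which undiscounted criteria, such as that of [9], admit a similar classification.
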